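# EXTENSION THEOREMS FOR LIPSCHITZ AND UNIFORMLY CONTINUOUS MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give three criteria for extending a monotone mapping to the whole space while keeping both monotonicity and regularity. First, if a mapping is defined on a closed convex subset of $\mathbb R^d$, and its restriction to any $d+2$ points has a monotone extension with a given concave modulus of continuity $\omega$, then the mapping has a monotone extension with modulus $c\sqrt d\,\omega$, where $c$ is absolute. Second, for mappings with bounded graph in a uniformly convex and uniformly smooth Banach space, we characterize the existence of a monotone extension that is uniformly continuous on bounded sets. Third, for arbitrary subsets of a Hilbert space, an infinite family of network inequalities characterizes monotone extendability with a prescribed Lipschitz constant. As applications, every compact convex body in $\mathbb R^d$, $d\ge2$, carries a Lipschitz monotone mapping with no Lipschitz monotone extension, and all continuous monotone mappings on the body have continuous monotone extensions exactly when it is strictly convex. For Lipschitz monotone mappings on a Euclidean ball, the best Hölder exponent that can be guaranteed for a monotone extension is $1/2$.

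**Keywords.** Lipschitz monotone mapping; Extension theorem; Finiteness principle; Operator interpolation; Variational inequality.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, and let $K\subset E$ be nonempty. A mapping $A:K\to E^*$ is *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in K$. For a closed convex set $C\subset K$, the associated variational inequality asks for $u\in C$ with
$$\langle y-u,Au\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

Convergence theorems for (1.1) use two different hypotheses. In the shrinking projection theorem of Ezea [1, Theorem 3.1], $A$ is monotone and Lipschitz on $C$ only. The methods of Kraikaew and Saejung [2] and Malitsky [3] evaluate $A$ outside $C$, and assume both properties on the whole space. This raises the question of when a mapping of the first kind is the restriction of one of the second kind. Each property can be preserved separately.

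**Theorem 1.1** (Kirszbraun [4], Valentine [5]). *A $k$-Lipschitz mapping from a subset of a Hilbert space $H$ into $H$ has a $k$-Lipschitz extension to $H$.*

**Theorem 1.2** (Debrunner and Flor [6]). *A monotone mapping $A:K\to E^*$ with bounded range has a monotone extension to $E$.*

For finite $K$, preserving both properties is the interpolation problem that underlies computer-assisted worst-case analysis of algorithms. In that setting, the following obstruction was found in 2020.

**Theorem 1.3** (Ryu *et al.* [7]). *There is a monotone $k$-Lipschitz mapping on three points of $\mathbb R^2$ with no monotone $k$-Lipschitz extension to $\mathbb R^2$.*

Rubbens, Hendrickx and Taylor [8] developed a procedure for strengthening the necessary pairwise inequalities. For gradients of convex functions with prescribed function values, complete criteria are due to Azagra and Mudarra [9] and to Taylor, Hendrickx and Glineur [10]. Those criteria rely on the potential, and we know of no earlier counterpart for general monotone mappings.

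This paper provides such counterparts. Theorem 3.1 gives a criterion on $d+2$ points for closed convex domains in $\mathbb R^d$ and every concave modulus, with a loss of order $\sqrt d$. Theorem 3.3 settles extension with uniform continuity on bounded sets, for bounded graphs in uniformly convex and uniformly smooth spaces. Theorem 3.5 is an exact Lipschitz criterion for arbitrary subsets of a Hilbert space. Section 4 shows how the answer depends on the shape of $C$. A parallel failure of Lipschitz extension for quasiconvex functions was recently proved by De Bernardi and Veselý [11].

Our constructions start from Fitzpatrick's function [12] and its use for extension by Reich and Simons [13] and by Bauschke and Wang [14]. The averaging in Theorem 3.1 is related to Nitsche's extension of strain fields [15]. The combination of duality and harmonic averaging in Theorem 3.5 goes back to Ball [16].

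## 2. Preliminaries

Euclidean and Hilbert norms are written $|\cdot|$. The letter $c$ denotes absolute constants, which may change from line to line. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. In particular, $\omega(t)/t$ is nonincreasing. A mapping $A$ *has modulus* $\omega$ if $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y$.

Let $A:K\to E^*$ be monotone, and let $\mathcal P(K)$ be the set of finitely supported probability measures on $K$. For $\mu=\sum_i\lambda_i\delta_{x_i}\in\mathcal P(K)$, put
$$x_\mu=\sum_i\lambda_ix_i,\qquad a_\mu=\sum_i\lambda_iAx_i,\qquad s_\mu=\sum_i\lambda_i\langle x_i,Ax_i\rangle,$$
$$D(\mu)=s_\mu-\langle x_\mu,a_\mu\rangle=\sum_{i<j}\lambda_i\lambda_j\langle x_i-x_j,Ax_i-Ax_j\rangle\ge0.$$

We use four standard facts.

**Lemma 2.1** (Hartman and Stampacchia [17]). *If $G\subset\mathbb R^n$ is nonempty, compact and convex, and $T:G\to\mathbb R^n$ is continuous, then some $g\in G$ satisfies $\langle g'-g,Tg\rangle\ge0$ for all $g'\in G$.*

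**Lemma 2.2** (see Rockafellar [18]). *Let $W$ be reflexive, let $f:W\to\mathbb R$ be convex and continuous with $f(w)/\|w\|\to\infty$ as $\|w\|\to\infty$, and let $\Lambda:W\to W^*$ be bounded, linear and monotone. Then $0\in\partial f(w)+\Lambda w$ for some $w$.*

**Lemma 2.3** (see Xu [19]). *In a uniformly convex space, $\|\cdot\|^2$ is uniformly convex on bounded sets. If the space is also uniformly smooth, its normalized duality mapping $J$ is uniformly continuous on bounded sets, and bounded sequences with $\langle u_n-u_n',Ju_n-Ju_n'\rangle\to0$ satisfy $u_n-u_n'\to0$.*

**Lemma 2.4** (Fan, Glicksberg and Hoffman [20]). *Given finitely many concave real functions on a vector space, either they are all positive at some point, or some convex combination of them is nonpositive everywhere.*

The next lemma is the source of our necessary conditions. Its Lipschitz case is known from the theory of enlargements; see Monteiro and Svaiter [21].

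**Lemma 2.5.** *Let $\mu\in\mathcal P(K)$ and $t>0$. Let $\tilde A$ be a monotone extension of $A$ whose domain contains the closed ball $B(x_\mu,t)$. Then*
$$\|a_\mu-\tilde Ax_\mu\|\le\frac{D(\mu)}t+\sup_{z\in B(x_\mu,t)}\|\tilde Az-\tilde Ax_\mu\|.$$

*Proof.* Let $\|e\|=1$ and $z=x_\mu+te$. Then
$$0\le\int\langle x-z,Ax-\tilde Az\rangle\,d\mu(x)=D(\mu)-t\langle e,a_\mu-\tilde Az\rangle.$$
Write $a_\mu-\tilde Ax_\mu=(a_\mu-\tilde Az)+(\tilde Az-\tilde Ax_\mu)$ and take the supremum over $e$. □

## 3. Main results

We first prove a converse of Lemma 2.5 on convex domains.

**Theorem 3.1.** *Let $C\subset\mathbb R^d$ be nonempty, closed and convex, and let $A:C\to\mathbb R^d$ be monotone with modulus $\omega$. Suppose that*
$$|a_\mu-Ax_\mu|\le\omega(t)+\frac{D(\mu)}t,\quad\forall t>0,\tag{3.1}$$
*for every $\mu\in\mathcal P(C)$ with at most $d+1$ atoms. Then $A$ has a monotone extension $\tilde A:\mathbb R^d\to\mathbb R^d$ with modulus $c\sqrt d\,\omega$.*

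*Condition (3.1) holds whenever the restriction of $A$ to each set of at most $d+2$ points has a monotone extension to $\mathbb R^d$ with modulus $\omega$.*

*Proof.* The last assertion is Lemma 2.5, applied to the atoms of $\mu$ together with $x_\mu$. We prove the first assertion in five steps.

**Step 1.** *Reductions.*

Inequality (3.1) holds for every $\mu\in\mathcal P(C)$. Indeed, the probability measures on $\operatorname{supp}\mu$ with barycenter $x_\mu$ form a polytope whose vertices have at most $d+1$ atoms, and $a_\nu$ and $D(\nu)$ are affine functions of $\nu$ on this polytope.

We may also assume that $C$ is compact. The general case follows by extending from $C\cap B(0,n)$ and applying the Arzelà–Ascoli theorem. Let $P$ be the metric projection onto $C$, and put $\rho(z)=|z-Pz|$.

**Step 2.** *Construction of a possibly discontinuous monotone mapping $M$ on $\mathbb R^d$.*

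The set $G=\{(x_\mu,a_\mu,s_\mu):\mu\in\mathcal P(C)\}$ is compact and convex. Put $V(u)=16\,\omega(|u|)u/|u|$, with $V(0)=0$. This mapping is continuous, and it is monotone because it is the gradient of a convex function.

Fix $z\in\mathbb R^d$. By Lemma 2.1, there is $(x,a,s)\in G$ such that, with $u=z-x$ and $v=V(u)$,
$$s'-s\ge\langle x'-x,a+2v\rangle+\langle x+2u,a'-a\rangle,\quad\forall(x',a',s')\in G.\tag{3.2}$$
Choose one such point and set $Mz=a+v$.

For two points $z,z'$, let $\Delta$ denote the difference of corresponding quantities. Adding the two instances of (3.2) gives
$$\langle\Delta x,\Delta a\rangle+\langle\Delta x,\Delta v\rangle+\langle\Delta u,\Delta a\rangle\ge0.$$
Hence $\langle\Delta z,\Delta M\rangle\ge\langle\Delta u,\Delta v\rangle\ge0$, and $M$ is monotone. A monotone mapping on $\mathbb R^d$ is continuous almost everywhere, so $M$ is Lebesgue measurable.

**Step 3.** *We show that*
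$$|Mz-APz|\le50\,\omega(\rho(z)),\quad\forall z\in\mathbb R^d.\tag{3.3}$$

Put $D=s-\langle x,a\rangle\ge0$. For $p\in C$, testing (3.2) with $(p,Ap,\langle p,Ap\rangle)$ gives
$$D+2\langle p-x,v\rangle\le\langle p-x-2u,Ap-a\rangle.\tag{3.4}$$
The choice $p=x$ yields $D\le2|u|\,|a-Ax|$. Apply (3.1) with $t=4|u|$, or let $t\to0$ if $u=0$. We obtain
$$|a-Ax|\le8\,\omega(|u|).$$

Now take $p=Pz$. Since $|p-x|\le|u|$, we have $|Ap-a|\le9\,\omega(|u|)$. Suppose that $|u|>2\rho(z)$. From $p-x=u-(z-p)$ we get
$$2\langle p-x,v\rangle\ge|u|\,|v|,\qquad|p-x-2u|\le\tfrac32|u|.$$
Then (3.4) gives $16|u|\,\omega(|u|)\le\frac{27}2|u|\,\omega(|u|)$, a contradiction. Thus $|u|\le2\rho(z)$, and
$$|Mz-Ap|\le25\,\omega(|u|)\le50\,\omega(\rho(z)).$$
In particular, $M=A$ on $C$.

**Step 4.** *Averaging at scale $\rho$ without losing monotonicity.*

Let $\zeta$ be a centered Gaussian vector with covariance $I/d$, so that $\mathbb E|\zeta|^2=1$ and $\mathbb E|\zeta|^4\le3$. By (3.3), $M$ has at most linear growth. For $t\ge0$, define
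$$U(z,t)=\mathbb E\,M(z+t\zeta),\qquad b(z,t)=\mathbb E\langle\zeta,M(z+t\zeta)\rangle.$$
Monotonicity of $M$ at the points $z+t\zeta$ and $z'+t'\zeta$ gives
$$\langle z-z',U(z,t)-U(z',t')\rangle+(t-t')\big(b(z,t)-b(z',t')\big)\ge0.\tag{3.5}$$
Since $b(z,0)=0$, it follows that $b\ge0$.

Let $n(z)=(z-Pz)/\rho(z)$ off $C$, and $n(z)=0$ on $C$. Then $n(z)$ is a subgradient of the convex function $\rho$ at $z$. Define
$$\tilde Az=U(z,\rho(z))+b(z,\rho(z))\,n(z).$$
This mapping agrees with $A$ on $C$. Write $b=b(z,\rho(z))$ and $b'=b(z',\rho(z'))$. As $b,b'\ge0$, the subgradient inequality gives
$$\langle z-z',b\,n(z)-b'n(z')\rangle\ge(\rho(z)-\rho(z'))(b-b').$$
Together with (3.5), this shows that $\tilde A$ is monotone.

**Step 5.** *The modulus of $\tilde A$.*

Fix $z_0\notin C$, and put $r=\rho(z_0)$ and $N=M-APz_0$. By (3.3),
$$|N(z_0+r\zeta)|\le51\,\omega(r)(1+|\zeta|).$$
Hence $(1+|\zeta|)\,|N(z_0+r\zeta)|$ has $L^2$ norm at most $c\,\omega(r)$. Replacing $M$ by $N$ changes $U$ by a constant and does not change $b$. Therefore
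$$b(z_0,r)\le c\,\omega(r),\qquad|\tilde Az_0-APz_0|\le c\,\omega(r).\tag{3.6}$$

For $t>0$, the vector $z+t\zeta$ has a density $\varphi_{z,t}(y)$ proportional to $t^{-d}\exp(-d|y-z|^2/2t^2)$, and
$$U(z,t)-APz_0=\int N(y)\varphi_{z,t}(y)\,dy,\qquad b(z,t)=\int\Big\langle\frac{y-z}t,N(y)\Big\rangle\varphi_{z,t}(y)\,dy.$$
Both functions are smooth in $(z,t)$. At $(z_0,r)$ and $y=z_0+r\zeta$, the derivative of $\log\varphi$ in the direction $(e,\tau)$ is
$$\frac dr\big(\langle e,\zeta\rangle+\tau(|\zeta|^2-1)\big).$$
Its second moment is $d(|e|^2+2\tau^2)/r^2$. The corresponding derivative of $(y-z)/t$ is $-(e+\tau\zeta)/r$. By the Cauchy–Schwarz inequality, the derivatives of $U$ and $b$ at $(z_0,r)$ have norm at most $c\sqrt d\,\omega(r)/r$.

The function $\rho$ is $1$-Lipschitz. Since $I-P$ is nonexpansive, $n$ has local Lipschitz constant at most $1/r$ at $z_0$. Using (3.6), we conclude that $\tilde A$ has local Lipschitz constant at most $c\sqrt d\,\omega(r)/r$ at $z_0$.

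Finally, let $\delta=|z-z'|>0$. If $\rho(z)\le2\delta$, then $\rho(z')\le3\delta$, and (3.6) gives $|\tilde Az-\tilde Az'|\le c\,\omega(\delta)$. Otherwise $\rho\ge\delta$ on the segment $[z,z']$, so $\omega(\rho)/\rho\le\omega(\delta)/\delta$ there. Integration along the segment gives $|\tilde Az-\tilde Az'|\le c\sqrt d\,\omega(\delta)$. □

Taking $\omega(t)=kt$ and minimizing over $t$ in (3.1), we obtain the Lipschitz case.

**Corollary 3.2.** *Let $A$ be monotone on a nonempty closed convex set $C\subset\mathbb R^d$. Let $k\in[0,\infty]$ be the least constant such that $A$ is $k$-Lipschitz and*
$$\Big|\sum_i\lambda_iAx_i-A\Big(\sum_i\lambda_ix_i\Big)\Big|^2\le4k\sum_{i<j}\lambda_i\lambda_j\langle x_i-x_j,Ax_i-Ax_j\rangle$$
*for all convex combinations of $d+1$ points of $C$, with $k=\infty$ if no finite constant works. Then $A$ has a Lipschitz monotone extension to $\mathbb R^d$ if and only if $k<\infty$. The least Lipschitz constant of such an extension lies between $k$ and $c\sqrt d\,k$.*

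Next we allow nonconvex domains and infinite dimensions.

**Theorem 3.3.** *Let $E$ be uniformly convex and uniformly smooth, let $K\subset E$ be nonempty, and let $A:K\to E^*$ be monotone with bounded graph. The following are equivalent.*

(i) *$A$ has a monotone extension $\tilde A:E\to E^*$ that is uniformly continuous on bounded sets.*

(ii) *Whenever $\mu_n,\nu_n\in\mathcal P(K)$ satisfy $D(\mu_n)\to0$, $D(\nu_n)\to0$ and $\|x_{\mu_n}-x_{\nu_n}\|\to0$, we have $\|a_{\mu_n}-a_{\nu_n}\|\to0$.*

*Proof.* Under (i), Lemma 2.5 gives $a_{\mu_n}-\tilde Ax_{\mu_n}\to0$, and likewise for $\nu_n$. This proves (ii). We prove the converse in four steps.

**Step 1.** *Construction of a convex function.*

Give $W=E\times E^*$ the uniformly convex norm $(\|x\|^2+\|a\|^2)^{1/2}$. Identify $W^*$ with $W$ through the pairing
$$[(x,a),(x',a')]=\langle x,a'\rangle+\langle x',a\rangle.$$
Put $q(x,a)=\langle x,a\rangle$, so that $q(w-w')=q(w)+q(w')-[w,w']$. Let $\Gamma\subset B(0,R)$ be the graph of $A$, and write $w_\mu=(x_\mu,a_\mu)$. Define
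$$F(w)=\sup_{p\in\Gamma}\big([w,p]-q(p)\big),\qquad S(w)=\inf_{\mu\in\mathcal P(K)}\big(s_\mu+(R+1)\|w-w_\mu\|\big).$$

The function $F$ is convex and $R$-Lipschitz, and $F=q$ on $\Gamma$ by monotonicity. Hence $F(w_\mu)\le s_\mu$, and
$$s_\mu+(R+1)\|w-w_\mu\|\ge F(w)+\|w-w_\mu\|.\tag{3.7}$$
Thus $S$ is convex and $(R+1)$-Lipschitz, $S\ge F$, and $S=q$ on $\Gamma$.

The epigraph of the conjugate $F^*$ is the closure of $\{(w_\mu,s):s\ge s_\mu\}$. Since $s_\mu\ge q(w_\mu)$ and $q$ is continuous,
$$F^*\ge q.\tag{3.8}$$

Put $\psi(w)=\|w\|^2-(R+2)^2$ and
$$h(w)=\int_0^1\max\{F(w),\,S(w)+\lambda\psi(w)\}\,d\lambda.$$
Then $h$ is convex and continuous, $h\ge F$, $h\ge S+\psi/2$, and $h=q$ on $\Gamma$. For $p\in\Gamma$ we have $h(w)\ge[w,p]-q(p)=h(p)+[w-p,p]$, so $p\in\partial h(p)$.

**Step 2.** *Definition of the extension.*

For $z\in E$, apply Lemma 2.2 with
$$f(x,a)=h(x,a)+\|z-x\|^2-2\langle z,a\rangle,\qquad\Lambda(x,a)=(x,-a),$$
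noting that $[w,\Lambda w]=0$. We obtain $w=(x,a)$ such that, with $u=z-x$,
$$w^\sharp:=(x+2u,\,a+2Ju)\in\partial h(w).\tag{3.9}$$
For $z\in K$, choose the solution $w=(z,Az)$. Every solution satisfies $-\Lambda w\in\partial f(w)$, and hence $f(w)\le f(0)$. Therefore $w$ stays bounded when $z$ does.

Define $\tilde Az=a+Ju$. This extends $A$. For any two points,
$$\langle\Delta z,\Delta\tilde A\rangle=\langle\Delta u,\Delta Ju\rangle+\tfrac12[\Delta w,\Delta w^\sharp].\tag{3.10}$$
Both terms on the right are nonnegative, so $\tilde A$ is monotone.

Let $z_n,z_n'$ be bounded with $z_n-z_n'\to0$. By (3.10) and Lemma 2.3,
$$\Delta u_n\to0,\qquad\Delta Ju_n\to0,\qquad\Delta x_n\to0,\qquad\delta_n:=[\Delta w_n,\Delta w_n^\sharp]\to0.$$
It remains to prove that $\Delta a_n\to0$. Suppose, after passing to a subsequence, that $\|\Delta a_n\|\ge\varepsilon>0$ for all $n$.

**Step 3.** *We show that $(S-F)(w_n)\to0$.*

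By (3.9), the slopes of $t\mapsto h(w_n+t(w_n'-w_n))$ on $[0,1]$ lie in an interval of length $\delta_n$. So for all $y,y'\in[w_n,w_n']$,
$$\tfrac12h(y)+\tfrac12h(y')-h\big(\tfrac{y+y'}2\big)\le\delta_n.\tag{3.11}$$

Suppose that $(S-F)(w_n)\ge\eta>0$ along a subsequence. The function $S-F$ is Lipschitz and $\psi$ is bounded below. Hence there are $r\in(0,\varepsilon)$ and $\lambda_0\in(0,1)$, independent of $n$, such that $S+\lambda\psi\ge F$ on $B(w_n,r)$ for $0\le\lambda\le\lambda_0$. Then $h-\frac12\lambda_0^2\psi$ is convex on this ball.

Take $y=w_n$ and $y'\in[w_n,w_n']$ with $\|y'-y\|=r$. By Lemma 2.3, the left side of (3.11) is bounded away from zero, a contradiction.

**Step 4.** *We contradict* (ii).

Put $\eta_n=(S-F)(w_n)+1/n$, which tends to $0$. By the definition of $S$ and (3.7), there are $\mu_n$ with $\|w_n-w_{\mu_n}\|\le\eta_n$ and $s_{\mu_n}\le F(w_n)+\eta_n$. Therefore
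$$D(\mu_n)\le F(w_n)-q(w_n)+o(1).\tag{3.12}$$

For large $n$ we have $\eta_n<1$ and $\|w_n\|\le R+1$. Thus $S-F<\eta_n$ and $\psi<-1$ in a neighborhood of $w_n$. In that neighborhood, the integrand defining $h$ equals $F$ for all $\lambda\ge\eta_n$. So, near $w_n$, the function $h$ is $(1-\eta_n)F$ plus a convex function with Lipschitz constant $O(\eta_n)$.

By the subdifferential sum rule, there are $y_n\in\partial F(w_n)$ with $y_n-w_n^\sharp\to0$. By (3.8),
$$F(w_n)=[w_n,y_n]-F^*(y_n)\le q(w_n)-q(w_n-y_n)=q(w_n)-4\|u_n\|^2+o(1).$$
With (3.12), this gives $D(\mu_n)\to0$.

The same argument for $w_n'$ produces $\nu_n$ with $D(\nu_n)\to0$ and $w_n'-w_{\nu_n}\to0$. Since $\Delta x_n\to0$, condition (ii) gives $\Delta a_n\to0$, a contradiction. □

Call a subset of $K$ *null* if $\langle x-y,Ax-Ay\rangle=0$ for all its points $x,y$.

**Corollary 3.4.** *Let $K\subset\mathbb R^d$ be compact, and let $A:K\to\mathbb R^d$ be continuous and monotone. The following are equivalent.*

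(i) *$A$ has a continuous monotone extension to $\mathbb R^d$.*

(ii) *Every restriction of $A$ to at most $d+1$ points has such an extension.*

(iii) *If $\{x_1,\dots,x_m\}$ is null, $m\le d+1$, $\sum\alpha_i=0$ and $\sum\alpha_ix_i=0$, then $\sum\alpha_iAx_i=0$.*

*For $d\ge2$, the number $d+1$ cannot be lowered.*

*Proof.* Clearly (i) implies (ii). To deduce (iii), apply Lemma 2.5 to the normalized positive and negative parts of $(\alpha_i)$. They have the same barycenter, and $D=0$ for both.

Assume (iii). We first remove the restriction on $m$. Every affine dependence is a linear combination of minimal ones, and a minimal one involves at most $d+2$ points. If it involves exactly $d+2$, these points affinely span $\mathbb R^d$. Expanding $\sum_i\alpha_i\langle x_i-x_j,Ax_i-Ax_j\rangle=0$ shows that $\langle x_j,\sum_i\alpha_iAx_i\rangle$ is independent of $j$. Hence $\sum_i\alpha_iAx_i=0$ in this case too.

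Suppose that condition (ii) of Theorem 3.3 fails. By Carathéodory's theorem in $\mathbb R^{2d+1}$, the measures involved may be taken to have at most $2d+2$ atoms. By compactness, there are $\mu,\nu$ with $D(\mu)=D(\nu)=0$, $x_\mu=x_\nu$ and $a_\mu\ne a_\nu$. However,
$$\iint\langle x-y,Ax-Ay\rangle\,d\mu(x)\,d\nu(y)=D(\mu)+D(\nu)+\langle x_\mu-x_\nu,a_\mu-a_\nu\rangle=0.$$
So the union of the two supports is null, and $\mu-\nu$ is an affine dependence on it. This forces $a_\mu=a_\nu$, a contradiction. Thus (i) holds.

For sharpness, take $d+1$ points in general position in the hyperplane $e_d^\perp$. Put $Ax=\beta(x)e_d$, where $\beta$ is not the restriction of an affine function. Then (iii) fails. On any $d$ of the points, $\beta(x)=\beta_0+\langle g,x\rangle$ for some $\beta_0$ and $g$. The mapping $x\mapsto(\beta_0+\langle g,x\rangle)e_d-\langle e_d,x\rangle g$ is then an affine monotone extension from those points. □

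Our last criterion loses nothing in the Lipschitz constant. Let $H$ be a real Hilbert space, let $K\subset H$ be nonempty, let $A:K\to H$, and let $k>0$. On $H+iH$, write
$$(x+ia)^2=|x|^2-|a|^2+2i\langle x,a\rangle.$$
A *network* is a finite set of nodes with symmetric conductances $\kappa_{jl}=v_{jl}-iw_{jl}$, where $v_{jl},w_{jl}\ge0$. Some nodes, called *terminals*, are labelled by points $p_j\in K$. A *potential* is a family $\xi_j\in H+iH$ satisfying
$$\xi_j=kp_j+iAp_j\ \text{ at terminals},\qquad\sum_l\kappa_{jl}(\xi_j-\xi_l)=0\ \text{ at all other nodes}.$$

Every network has a potential. On a connected component containing a terminal, a scalar solution of the homogeneous system satisfies $\sum\kappa_{jl}|\xi_j-\xi_l|^2=0$ and therefore vanishes. So the system is invertible there. On the other components, take $\xi=0$.

**Theorem 3.5.** *The mapping $A$ has a monotone $k$-Lipschitz extension to $H$ if and only if every potential on every network satisfies*
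$$\operatorname{Re}\sum_{j<l}\kappa_{jl}(\xi_j-\xi_l)^2\ge0.\tag{3.13}$$

*Proof.* Consider families $x=(x_j)$ and $a=(a_j)$ with $x_j=p_j$ and $a_j=Ap_j$ at terminals. Put
$$\Phi(x,a)=\sum_{j<l}\Big(v_{jl}\big(k^2|x_j-x_l|^2-|a_j-a_l|^2\big)+2kw_{jl}\langle x_j-x_l,a_j-a_l\rangle\Big).$$
This is the left side of (3.13) evaluated at $kx+ia$. If $k\bar x+i\bar a$ is a potential, then $(\bar x,\bar a)$ is a critical point of $\Phi$. Since $\Phi$ is convex in $x$ and concave in $a$,
$$\Phi(\bar x,a)\le\Phi(\bar x,\bar a)\le\Phi(x,\bar a)\quad\text{for all }x,a.\tag{3.14}$$
If an extension $\tilde A$ exists, the choice $a_j=\tilde A\bar x_j$ gives $\Phi(\bar x,a)\ge0$, and (3.13) follows.

Conversely, assume (3.13). Fix $p\in K$, $\varepsilon\in(0,1]$, and a finite set $\{x_j\}\subset H$ containing $p$. Use these points as nodes, with those in $K$ as terminals. We claim that some $a$ satisfies
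$$\varepsilon+k^2|x_j-x_l|^2-|a_j-a_l|^2\ge0,\qquad\varepsilon+2k\langle x_j-x_l,a_j-a_l\rangle\ge0\tag{3.15}$$
for all $j,l$. Otherwise Lemma 2.4 supplies weights $v_{jl},w_{jl}\ge0$ with $\Phi(x,a)\le-\varepsilon$ for every $a$. But a potential for these weights gives $\Phi(x,\bar a)\ge0$ by (3.13) and (3.14), a contradiction.

The extensions $a:H\to H$ of $A$ with $|a(x)-Ap|\le k|x-p|+1$ for $x\notin K$ form a compact set under pointwise weak convergence. The constraints (3.15) define closed subsets of it with the finite intersection property. Any point of their intersection is the required extension. □

## 4. Applications

We now compare the two hypotheses described in the introduction.

**Theorem 4.1.** *Let $E$ be a real Banach space of dimension at least two, and let $C\ne E$ be closed and convex with nonempty interior.*

(i) *Some Lipschitz monotone $A:C\to E^*$ has no locally Lipschitz monotone extension to $E$.*

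(ii) *If $\partial C$ contains a nontrivial segment, some such $A$ has no continuous monotone extension.*

(iii) *If $C$ is the unit ball of a Hilbert space, some such $A$ has no monotone extension that is locally Hölder with exponent greater than $1/2$.*

*Proof.* On $\mathbb R\times[0,\infty)$, the function $\Psi(s,y)=\max_{|\sigma|\le y}(\sigma s-\sigma^2/2)$ is convex in $s$ and concave in $y$. Hence
$$(H_1,H_2)=(\partial_s\Psi,-\partial_y\Psi)=\big(\max\{-y,\min\{s,y\}\},\ -(|s|-y)_+\big)$$
is monotone. It is also Lipschitz.

Translate a boundary point of $C$ to $0$. Choose $f_2\in E^*$ with $\|f_2\|=1$ and $f_2\ge0$ on $C$. Choose $e_1,e_2\in E$ and $f_1\in E^*$ with $f_i(e_j)=\delta_{ij}$. Then
$$Ax=H_1(f_1(x),f_2(x))\,f_1+H_2(f_1(x),f_2(x))\,f_2$$
is Lipschitz and monotone on $C$.

Suppose that $\pm re_1+\tau e_2\in C$, where $r>0$ and $0\le\tau\le r/2$. For the uniform measure $\mu$ on these two points,
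$$x_\mu=\tau e_2,\qquad Ax_\mu=0,\qquad a_\mu=-(r-\tau)f_2,\qquad D(\mu)=r\tau.$$
By Lemma 2.5, every monotone extension satisfies
$$\sup_{z\in B(\tau e_2,t)}\|\tilde Az-\tilde A(\tau e_2)\|\ge\frac r4\quad\text{whenever }t>0\text{ and }t\ge4\tau.\tag{4.1}$$

For (ii), let $0$ be the midpoint of the segment and $e_1$ its direction. Take $\tau=0$ and let $t\to0$ in (4.1).

For (i), intersect $C$ with a plane through an interior point and an exterior point. Let $0$ be a boundary point at which this section has a tangent line. Take $e_1$ tangent and $e_2$ in the plane. For each $\varepsilon\in(0,1/2)$, the choice $\tau=\varepsilon r$ is admissible for small $r$. By (4.1), a Lipschitz constant of $\tilde A$ near $0$ would be at least $1/(16\varepsilon)$ for every such $\varepsilon$, which is impossible.

For (iii), take $e_1,e_2$ orthonormal, $C=B(e_2,1)$ and $\tau=r^2$. Then (4.1) gives an oscillation of at least $r/4$ at scale $4r^2$. □

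For a compact convex set $C\subset\mathbb R^d$ with nonempty interior, define
$$\gamma(t)=\sup\Big\{|x-x'|:\ x,x'\in C,\ \operatorname{dist}\big(\tfrac{x+x'}2,\partial C\big)\le t\Big\}.$$
By compactness, $\gamma(0+)=0$ exactly when $C$ is strictly convex.

**Theorem 4.2.** *Let $A$ be a monotone mapping on $C$.*

(i) *If $C\subset\mathbb R^d$ is compact and strictly convex with nonempty interior, and $A$ has modulus $\omega$, then $A$ has a monotone extension to $\mathbb R^d$ with $|\tilde Az-\tilde Az'|\le c\sqrt d\,\omega(\gamma(|z-z'|))$.*

(ii) *If $C$ is the unit ball of $\mathbb R^d$ and $A$ has a Lipschitz derivative, then $A$ has a Lipschitz monotone extension to $\mathbb R^d$.*

(iii) *If $C$ is the unit ball of a uniformly convex and uniformly smooth space $E$, and $A$ is uniformly continuous, then $A$ has a monotone extension to $E$ that is uniformly continuous on bounded sets.*

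(iv) *If $C$ is the unit ball of a Hilbert space $H$ and $A$ is $k$-Lipschitz, then $A$ has a $\frac12$-Hölder monotone extension to $H$.*

*Proof.* (i) Shrinking a chord toward the boundary point nearest its midpoint shows that $\gamma(\theta t)\ge\theta\gamma(t)$ for $0<\theta\le1$. Hence $\omega(\gamma(t))/t$ is nonincreasing, and the least concave majorant $\omega_1$ of $\omega\circ\gamma$ is a modulus with $\omega_1\le2\,\omega\circ\gamma$.

We have $\gamma(t)\ge2t$ up to the inradius of $C$, and $\gamma(t)=\operatorname{diam}C$ beyond it. So $A$ has modulus $\omega_1$. We verify (3.1) for $4\omega_1$. If $B(x_\mu,t)\subset C$, this follows from Lemma 2.5.

Otherwise, choose $p\in\partial C$ with $|x_\mu-p|\le t$. Let $\ell$ be affine with $|\nabla\ell|=1$, $\ell(p)=0$ and $\ell\ge0$ on $C$. For $x\in C$, the midpoint of $[p,x]$ lies within $\ell(x)/2$ of $\partial C$. Therefore
$$|x-p|\le\gamma(\ell(x))\le\gamma(t)\big(1+\ell(x)/t\big).$$
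It follows that $\int|x-p|\,d\mu\le2\gamma(t)$. Comparing both $a_\mu$ and $Ax_\mu$ with $Ap$ gives $|a_\mu-Ax_\mu|\le4\,\omega(\gamma(t))$. Now apply Theorem 3.1.

(ii) Let $k$ bound the Lipschitz constants of $A$ and of its derivative. If $|x_\mu|\le1-t$, Lemma 2.5 gives (3.1) with $\omega(t)=kt$. Otherwise, Taylor's formula gives
$$|a_\mu-Ax_\mu|\le\frac k2\int|x-x_\mu|^2\,d\mu\le\frac k2\big(1-|x_\mu|^2\big)\le kt.$$
Again Theorem 3.1 applies.

(iii) Since $C$ is convex and bounded, $A$ is bounded and has a modulus $\omega$. Let $t\in(0,1)$. If $\|x_\mu\|\le1-t$, then $\|a_\mu-Ax_\mu\|\le\omega(t)+D(\mu)/t$ by Lemma 2.5.

Otherwise, let $f$ be a norming functional of $x_\mu$. By Markov's inequality, the slice $\{x\in C:f(x)\ge1-\sqrt t\}$ has $\mu$-measure at least $1-\sqrt t$. By uniform convexity, its diameter tends to zero with $t$, uniformly in $f$. Hence $\|a_\mu-Ax_\mu\|\le\omega\big(\int\|x-x_\mu\|\,d\mu\big)$ tends to zero with $t$, uniformly over such $\mu$.

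The two cases show that $D(\mu_n)\to0$ implies $a_{\mu_n}-Ax_{\mu_n}\to0$. By uniform continuity of $A$, condition (ii) of Theorem 3.3 holds.

(iv) Let $P$ be the projection onto $C$. Put $u=z-Pz$, $g=\sqrt{|u|}\,Pz$ and $\tilde Az=APz+kg$. This is a $\frac12$-Hölder extension of $A$.

For two points not both in $C$, let $m=\sqrt{|u|}+\sqrt{|u'|}$. Since $|Pz|=1$ when $u\ne0$, we have $\langle\Delta P,\Delta g\rangle\ge\frac m2|\Delta P|^2$. Since $g$ is the gradient of $\frac23|u|^{3/2}$ with respect to $u$, we also have $\langle\Delta u,\Delta g\rangle\ge|\Delta u|^2/(2m)$. Adding these gives $\langle\Delta z,\Delta g\rangle\ge|\Delta P|\,|\Delta u|$. On the other hand, $\langle\Delta z,\Delta(AP)\rangle\ge-k|\Delta P|\,|\Delta u|$. Hence $\tilde A$ is monotone. □

A continuous mapping on a compact convex set has a modulus. Theorems 4.1(ii) and 4.2(i) therefore give the following characterization.

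**Corollary 4.3.** *Let $C\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior. Every continuous monotone mapping on $C$ has a continuous monotone extension to $\mathbb R^d$ if and only if $C$ is strictly convex.*

**Remark 4.4.** We do not know whether the factor $\sqrt d$ in Theorem 3.1 can be removed. Nor do we know whether, for nonconvex $K\subset\mathbb R^d$, the infinite family (3.13) can be replaced by a test on boundedly many points at the cost of a factor depending on $d$.
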